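# Deadlock Detection for Disjunctive Systems: PSPACE-Completeness and the Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of parameterized deadlock detection for disjunctive systems $A\|B^n$, which Jacobs, Sakr and Völp placed in EXPTIME. The problem is PSPACE-complete and can be solved in time $4^{|B|}$, up to polynomial factors. Under the Strong Exponential Time Hypothesis (SETH), the base 4 is optimal. Both lower bounds hold when $A$ has a single state. If only a fixed number of states of $B$ guard their own outgoing transitions, the problem is NP-complete and the base drops to 2. This is again optimal under SETH, with $A$ part of the input. Finally, safe and deadlock-free repair subject to propositional constraints is PSPACE-complete in general and $\Sigma_2^p$-complete in the restricted case.

## I. Introduction

A concurrent protocol is usually meant to work for any number of participants. Parameterized repair tries to obtain such a protocol from a faulty, non-deterministic one by deleting transitions. Since a deletion can leave all processes waiting for each other, every candidate has to be checked for deadlocks, in systems of every size.

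Jacobs, Sakr and Völp [1] developed this approach for several classes of systems. One of them is the class of *disjunctive systems* [3], where a process may move if it finds another process in a suitable state. They prove that an abstraction that records only which states are occupied preserves deadlocks, and conclude that deadlock detection is in EXPTIME [1, Thm. 1, Cor. 1]. The journal version [2] states the same bound.

Their theorem assumes that no transition of $B$ is guarded by its own source state. We call this the *normal form*. For arbitrary templates, known cutoffs [4], [5] give membership in PSPACE, and a search whose worst-case running time is about $6.75^{|B|}$.

**Self-Guards: an Example.** Let $B$ have the states $\mathsf{init},q_1,q_2,f$. The controller $A$ first allows processes to move from $\mathsf{init}$ to $q_1$ or $q_2$. It then observes $q_1$, observes $q_2$, allows moves from both states to $f$, and stops. Its last state has a self-loop guarded by $\mathsf{init}$, and $f$ has a self-loop guarded by $f$. All other states have unguarded self-loops.

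This system has no deadlock. The two observations require two processes, and once both are in $f$ they enable each other. If $A$ instead observes $q_1$ twice, one process suffices and the system can deadlock. Yet both variants reach a configuration in which $A$ has stopped and only $f$ is occupied.

**Research Challenges.** The example shows that a deadlock can impose an upper bound on the number of processes. This raises three questions.

- **C1** How much counting does deadlock detection need?
- **C2** How much information can a deadlocked run keep in its counters, given that guards cannot count and cannot force a process to move?
- **C3** What follows for the complexity of repair?

**Contributions.** Our results are summarized below. Here $k$ is the number of states of $B$ with a self-guarded transition, and $O^*$ hides factors polynomial in the input size.

| | arbitrary templates | $k$ bounded by a constant |
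|---|---|---|
| deadlock detection | PSPACE-complete | NP-complete |
| running time | $O^*(4^{\lvert B\rvert})$ | $O^*(2^{\lvert B\rvert})$ |
| excluded under SETH | $O^*((4-\varepsilon)^{\lvert B\rvert})$ | $O^*((2-\varepsilon)^{\lvert B\rvert})$ |
| repair with initial constraints | PSPACE-complete | $\Sigma_2^p$-complete |

The main construction is a reliable read/write memory that holds almost *two bits per local state*. It also gives two unconditional results. First, improving the base 4 is equivalent to improving the base 2 for reachability in Boolean programs. Second, a shortest deadlocked run can have $(4-\varepsilon)^{|B|}$ steps, even if $|A|=1$.

A footnote in [1] states that the normal form can easily be established with a linear blowup, while preserving deadlocks. We show that no polynomial-time transformation does this unless NP = PSPACE. The abstraction theorem for systems in normal form and the EXPTIME bound remain true.

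## II. System Model

We use the model of [1] and write $[r]=\{1,\dots,r\}$.

**Processes.** Templates $A$ and $B$ have disjoint finite state sets $Q_A,Q_B$, initial states $\mathsf{init}_A,\mathsf{init}_B$, and transitions $(q,g,q')$ with guards $g\subseteq Q_A\cup Q_B$. Templates are *total*: every state has an outgoing transition. Let $|A|=|Q_A|$ and $m=|B|=|Q_B|$.

A transition $(q,g,q')$ of $B$ is *self-guarded* if $q\in g$ and $Q_A\not\subseteq g$. In this case we also call $q$ self-guarded. The second condition exempts guards that $A$ always satisfies, such as the trivial guard. In the *normal form*, $B$ has no transition with $q\in g$.

**Counter System.** The system $A\|B^n$ has one $A$-process and $n\ge1$ $B$-processes, which start in their initial states. A *configuration* $(a,\mathbf c)$ gives the state of $A$ and the number $\mathbf c(q)$ of processes in each $q\in Q_B$. We write $|\mathbf c|$ for the sum of the entries, $\operatorname{supp}\mathbf c$ for the set of occupied states, and $\mathbf u_q$ for a unit vector.

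A transition $(q,g,q')$ is *enabled* if some process is in $q$ and a different process, its *witness*, is in a state of $g$. Taking it moves the first process to $q'$. Enabledness is monotone in $\mathbf c$ and depends only on $a$ and the componentwise minimum $\min(\mathbf c,2)$.

A configuration is *deadlocked* if no transition is enabled. *Deadlock detection* asks, given $A$ and $B$, whether a deadlocked configuration is reachable for some $n\ge 1$.

**The Parameterized Repair Problem.** As in [1, Alg. 2], the input consists of $A$ and $B$, a finite set $\mathit{ERR}$ of configurations, and an *initial constraint* $\Psi$, which is a propositional formula over the transitions. A system is *safe* if it reaches no $(a,\mathbf c)$ with $\mathbf c\ge\mathbf e$ for some $(a,\mathbf e)\in\mathit{ERR}$. We ask for a total subset of the transitions that satisfies $\Psi$ and gives a safe and deadlock-free system for all $n\ge1$.

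**Boolean Programs and SETH.** A *Boolean program* $P$ has $s$ variables, initially 0, and a finite graph of locations with an initial and an accepting location. Each edge tests one variable or assigns it a constant. The size $|P|$ counts variables, locations and edges. The program *accepts* if some execution reaches the accepting location. Deciding this is PSPACE-hard, since the variables can hold the tape of a space-bounded Turing machine, and the location its state and head position.

SETH [12] states that there is no $\gamma>0$ such that, for every $w$, satisfiability of $w$-CNF formulas with $s$ variables can be decided in time $O^*(2^{(1-\gamma)s})$.

We also use the sparsification lemma [13]. For fixed $w$ and $\eta>0$, it rewrites such a formula in time $O^*(2^{\eta s})$ as a disjunction of at most $2^{\eta s}$ $w$-CNF formulas over the same variables, each with $O(s)$ clauses.

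## III. Deadlock Detection in Disjunctive Systems

This section addresses **C1**, first for arbitrary templates and then for templates with few self-guarded states.

### A. Arbitrary Templates

We view a run as a flow and apply the classical minimum-flow argument [15].

**Lemma 1.** *If $(a,\mathbf c)$ is reachable, then so is some $(a,\mathbf c')$ with $\mathbf c'\le\mathbf c$, $\operatorname{supp}\mathbf c'=\operatorname{supp}\mathbf c$ and $|\mathbf c'|\le m$.*

*Proof.* Let $(a_0,\mathbf c_0),\dots,(a_L,\mathbf c_L)$ lead from an initial configuration to $(a,\mathbf c)$ without using self-loops. Build a network with nodes $q_i^-,q_i^+$ for $q\in Q_B$ and $0\le i\le L$, and a sink $z$. The source is $(\mathsf{init}_B)_0^-$. There are four kinds of arcs:

- *counting* arcs $q_i^-\to q_i^+$, with lower bound $\min(1,\mathbf c_i(q))$;
- *waiting* arcs $q_{i-1}^+\to q_i^-$;
- a *moving* arc $q_{i-1}^+\to (q')_i^-$ if step $i$ moves a $B$-process from $q$ to $q'$;
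- *final* arcs $q_L^+\to z$, with capacity $\mathbf c(q)$.

All other lower bounds are 0, and all other capacities are infinite. The run defines a feasible integer flow. Choose a feasible integer flow of minimum value $n'$.

Let $Z$ be the set of nodes reachable from $z$ by following arcs forwards, or backwards where the flow exceeds the lower bound. Suppose the source is in $Z$, and take a simple path to it from $z$. This path uses no final arc forwards. Pushing one unit along it therefore gives a feasible flow of value $n'-1$, a contradiction.

So the source is outside $Z$. No arc leaves $Z$, and every arc entering $Z$ carries exactly its lower bound. Hence $n'$ is at most the number of counting arcs entering $Z$. The counting and waiting arcs of one state form a directed path, which enters $Z$ at most once. Thus $n'\le m$.

Let $\mathbf c_i'(q)$ be the flow on $q_i^-\to q_i^+$. Then $(a_0,\mathbf c'_0)$ is initial, and $\operatorname{supp}\mathbf c'_i\supseteq\operatorname{supp}\mathbf c_i$ for all $i$. In particular, every step of $A$ remains enabled.

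If step $i$ uses a transition $(q,g,q')$ of $B$, we repeat it as often as its moving arc prescribes. If the original witness is in a state other than $q$, that state stays occupied throughout. If it is in $q$, then $\mathbf c_i(q)\ge1$, so $\mathbf c'_i(q)\ge1$ and a witness stays behind. Hence $(a,\mathbf c'_L)$ is reachable, and it has the required properties. ∎

**Corollary 1.** *Deadlock detection is in PSPACE and can be solved in time $O^*(4^m)$. If there is a deadlocked run, there is one with fewer than $|A|\,4^m$ steps.*

*Proof.* Removing processes from a deadlocked configuration leaves it deadlocked. By Lemma 1, it suffices to search the configurations with $1\le|\mathbf c|\le m$. There are fewer than $|A|\binom{2m}{m}\le|A|\,4^m$ of them. Savitch's theorem gives the space bound. ∎

### B. Few Self-Guarded States

We extend the 01-counter system of [1] by a few processes that are counted exactly.

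**Marked 01-Counter System.** For $k\ge0$, the system $\hat M_k$ has states $(a,\mathbf d,W)$ with $|\mathbf d|\le k$ and $W\subseteq Q_B$. The vector $\mathbf d$ counts *marked* processes, and $W$ is the set of states occupied by unmarked ones. The *view* of this state is the configuration $(a,\mathbf d+2\sum_{q\in W}\mathbf u_q)$. A state is initial or deadlocked if its view is.

A transition $(q,g,q')$ that is enabled in the view induces the following steps:

1. if $q=a$, replace $a$ by $q'$;
2. if $q\in\operatorname{supp}\mathbf d$, replace $\mathbf d$ by $\mathbf d-\mathbf u_q+\mathbf u_{q'}$;
3. if $q\in W$, replace $W$ by $W\cup\{q'\}$;
4. if $q\in W$, $q'\ne q$, and $g$ meets $\{a\}\cup\operatorname{supp}\mathbf d\cup(W\setminus\{q\})$, replace $W$ by $(W\setminus\{q\})\cup\{q'\}$.

**Lemma 2.** *For all templates and all $k\ge0$:*

*(a) If $(a,\mathbf c)$ is reachable, $\mathbf d\le\mathbf c$ and $|\mathbf d|\le k$, then $\hat M_k$ reaches $(a,\mathbf d,\operatorname{supp}(\mathbf c-\mathbf d))$.*

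*(b) If $\hat M_k$ reaches $(a,\mathbf d,W)$ and $K\ge2$, then some $(a,\mathbf d+\mathbf e)$ is reachable with $\operatorname{supp}\mathbf e=W$ and $\mathbf e(q)\ge K$ for all $q\in W$.*

*(c) Every reachable state of $\hat M_k$ is reachable in at most $(2m+1)\,|A|\binom{m+k}{k}$ steps.*

*Proof.* (a) Mark a set of processes whose final distribution is $\mathbf d$, and abstract each configuration of the run. The view dominates the concrete counters truncated at 2, so every transition of the run is enabled in it. Moves of $A$ and of marked processes are steps of type 1 and 2.

A move of an unmarked process from $q$ has type 3 if $q$ contains an unmarked process afterwards. Otherwise its witness was not an unmarked process in $q$, and it has type 4.

(b) Let the abstract path have $L$ steps. Start with its marked processes and, unless $W$ is initially empty, with $K2^L$ unmarked ones. We maintain that after $i$ steps, each state of the current set $W$ holds at least $K2^{L-i}$ unmarked processes, and the other states hold none. The configuration then enables the same transitions as the view.

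Steps of type 1 and 2 are copied. For type 3, move half of the unmarked processes in $q$, rounded down. Since no state is emptied, a witness remains. For type 4, move all of them. The side condition supplies a witness.

(c) Let $W_0,\dots,W_L$ be the sets along a path, and replace $W_i$ by
$$W_i^+=\Big(\bigcup_{j\le i}W_j\Big)\cap\Big(\bigcup_{j\ge i}W_j\Big)\supseteq W_i.$$
The first and last set are unchanged. Moreover,
$$W_{i+1}^+\setminus W_i^+\subseteq W_{i+1}\setminus W_i\quad\text{and}\quad W_i^+\setminus W_{i+1}^+\subseteq W_i\setminus W_{i+1}.$$
All conditions on steps are monotone in $W$. Hence every step remains valid, except that a step of type 4 may turn into one of type 3.

Each local state now belongs to $W_i^+$ for an interval of indices, so the set changes at most $2m$ times. After removing cycles, each stretch between changes contains at most $|A|\binom{m+k}{k}$ abstract states. ∎

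**Theorem 1.** *Suppose that $B$ has at most $k$ self-guarded states. Then the system has a deadlock if and only if $\hat M_k$ reaches a deadlocked state. Deadlock detection can thus be solved in time $O^*\big(2^m\binom{m+k}{k}\big)$, and it is in NP for fixed $k$.*

*Proof.* Let $(a,\mathbf c)$ be reachable and deadlocked. Mark the at most $k$ processes that are alone in a self-guarded state, and apply Lemma 2(a).

Up to truncation at 2, the resulting view differs from $(a,\mathbf c)$ only by a second process in some occupied states $q$ that are not self-guarded. Such a process could only enable a transition $(q,g,q')$ with $q\in g$. But then $Q_A\subseteq g$, so the transition would already be enabled in $(a,\mathbf c)$. Hence the view is deadlocked.

The converse follows from Lemma 2(b) with $K=2$. The time bound follows from the size of $\hat M_k$, and membership in NP from Lemma 2(c). ∎

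## IV. Matching Lower Bounds

We now address **C2**. We introduce a notation for controllers (Sect. IV-A), use it to build a dense memory (Sect. IV-B), and derive the lower bounds (Sect. IV-C).

### A. Scripts

**Places and Signals.** Let $C$ be a finite set of *places*. It contains a place $\mathsf{init}$ and disjoint sets of *cells* and *sinks*, neither of which contains $\mathsf{init}$. Let $\Sigma$ be a finite set of *signals*. Each signal has a set of *doors* $q\to q'$ between places.

**Scripts.** A *script* is a finite directed multigraph with a start node and a stop node, where the latter has no outgoing edges. An execution follows a path from the start node, with $n\ge1$ tokens that begin in $\mathsf{init}$. Each edge carries one of two instructions:

- $\mathsf{see}(q)$ can be executed only if $q$ holds a token, and moves no token;
- $\mathsf{open}(\sigma)$ lets tokens pass through doors of $\sigma$ any finite number of times, possibly zero.

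An execution *succeeds* if it reaches the stop node with every token in a cell or a sink, and at most one token per cell. The size $T$ of a script counts its places, nodes and edges.

**Lemma 3.** *From a script one can compute, in polynomial time, templates that have a deadlock if and only if some execution succeeds. There are two constructions:*

*(a) one with $|A|\le T$ and $|B|=|C|$, which is in normal form if there are no cells;*

*(b) for scripts without sinks, one with $|A|=1$ and $|B|\le|C|+|\Sigma|+O(\sqrt T)$.*

*In both, a deadlocked run with $L$ steps yields a successful execution with at most $L$ edges.*

*Proof.* We prove (a) here and (b) in the Appendix.

The states of $B$ are the places. The states of $A$ are the nodes and the $\mathsf{open}$-edges. The initial states are $\mathsf{init}$ and the start node.

An edge $\mathsf{see}(q)$ from $v$ to $v'$ becomes $(v,\{q\},v')$. An edge $e$ from $v$ to $v'$ labeled $\mathsf{open}(\sigma)$ becomes $(v,Q_B,e)$ and $(e,Q_B,v')$, together with a transition $(q,\{e\},q')$ of $B$ for each door $q\to q'$ of $\sigma$.

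Finally, every state gets a self-loop. Its guard is:

- $\{q\}$ for a cell $q$;
- $\{\mathsf{init}\}$ for the sinks and the stop node;
- $Q_A$ for all other places;
- $Q_B$ for all other states of $A$.

Apart from these loops, runs correspond to executions. A configuration is deadlocked exactly if $A$ is in the stop node, all $B$-processes are in cells or sinks, and no cell holds two of them. ∎

### B. Two Bits per State

We store information in the distribution of $p$ tokens over $p$ cells. Two difficulties arise. A token may ignore a door while a value is written. It may also stay behind while a value is read, and then distort later observations. We detect the first kind of error with a constant-weight code, and the second by observing all tokens in distinct places.

**Codewords.** The number of non-decreasing maps $\pi:[p]\to[p]$ with $\pi(i)\ge i$ for all $i$ is the Catalan number $\frac1{p+1}\binom{2p}{p}$. The *weight* $\sum_i\pi(i)$ takes at most $p^2$ values. For large $p$, we can therefore fix $2^b$ such maps of equal weight, where
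$$b=2p-O(\log p).$$
We call them *codewords* and identify them with the strings of $b$ bits.

**Layout.** A *row* $\rho$ consists of cells $\rho_1,\dots,\rho_p$. A *block* $\beta$ consists of an ordered list of $p^2$ rows and of *work places* $\beta_1,\dots,\beta_p$. Besides $\mathsf{init}$ and the blocks, there are $2p$ *shared places* $\mathsf{bus}_i,\mathsf{probe}_i$ for $i\in[p]$. There are no sinks. The signals are as follows, where $\rho$ is a row of block $\beta$.

| signal | doors |
|---|---|
| $\mathsf{fill}$ | from $\mathsf{init}$ to every cell |
| $\mathsf{up}(\rho)$ | $\rho_i\to\beta_i$ for all $i$ |
| $\mathsf{shift}(\beta,i,j)$ | $\beta_i\to\beta_j$ |
| $\mathsf{down}(\rho)$ | $\beta_i\to\rho_i$ for all $i$ |
| $\mathsf{out}(\rho)$ | $\rho_i\to\mathsf{bus}_i$ for all $i$ |
| $\mathsf{fan}(j,i)$ | $\mathsf{bus}_j\to\mathsf{probe}_i$ |
| $\mathsf{back}(\rho)$ | $\mathsf{probe}_i\to\rho_i$ for all $i$ |

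**Operations.** To *write* a codeword $\pi$ to row $\rho$, the script

1. opens $\mathsf{up}(\rho)$,
2. opens $\mathsf{shift}(\beta,i,\pi(i))$ for $i=p,p-1,\dots,1$, in this order,
3. opens $\mathsf{down}(\rho)$.

To *read* $\pi$ from $\rho$, it

1. opens $\mathsf{out}(\rho)$, and then $\mathsf{fan}(\pi(i),i)$ for $i=1,\dots,p$,
2. sees $\mathsf{probe}_1,\dots,\mathsf{probe}_p$,
3. opens $\mathsf{back}(\rho)$,
4. sees $\rho_1,\dots,\rho_p$.

A block value $w$ consists of one codeword per row. The operations $\mathrm{Write}(\beta,w)$ and $\mathrm{Read}(\beta,w)$ process the rows of $\beta$ in order. A block is *flat* if each of its cells holds one token and its work places are empty.

**Lemma 4.** *Suppose $\mathrm{Write}(\beta,w)$ is executed on a flat block. Suppose $\mathrm{Read}(\beta,w')$ is started later with empty shared places, and no door incident to $\beta$ is opened in between.*

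*If the read completes, then $w'=w$, and afterwards $\beta$ is flat and the shared places are empty. Conversely, if $w'=w$, the tokens can move so that the read completes.*

*Proof.* Assume that the read completes. By induction along the rows, we show three claims for each row:

(i) after $\mathrm{Write}(\beta,w)$, it contains exactly the tokens that started in it;

(ii) the codeword $\pi'$ read from it equals the codeword $\pi$ written to it;

(iii) after it is read, it has one token per cell and the shared places are empty.

Consider row $\rho$. During the write, tokens can enter $\rho$ only through $\mathsf{down}(\rho)$. When this signal is opened, the tokens of later rows have not yet moved. The tokens of earlier rows end the write in their own rows, by induction. So after the write, $\rho$ contains only tokens that started in it, and hence at most $p$.

Reading the earlier rows does not affect $\rho$ and leaves the shared places empty. In step 2 of reading $\rho$, all $p$ probes are occupied at the same time. The token in $\mathsf{probe}_i$ can only have come from $\rho_{\pi'(i)}$. Thus all $p$ tokens were in $\rho$, and their positions formed the multiset $\{\pi'(1),\dots,\pi'(p)\}$. This proves (i).

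Now consider the token that started in $\rho_i$. Either it did not move during the write, or it left through $\mathsf{up}(\rho)$ and returned through $\mathsf{down}(\rho)$. In between, the only shift it could use is $\mathsf{shift}(\beta,i,\pi(i))$: earlier shifts start at positions above $i$, and later ones start at positions below $i\le\pi(i)$. So it ends at position $i$ or $\pi(i)$, and in either case at a position at most $\pi(i)$.

The positions sum to the weight of $\pi'$, which equals the weight of $\pi$. Hence for every $i$, the token from $\rho_i$ ends at $\pi(i)$. Both maps are non-decreasing, so $\pi=\pi'$. This proves (ii).

Step 4 sees $p$ different cells of $\rho$, and only these $p$ tokens can be there. This proves (iii). After the last row, all tokens of the block are in their cells, so the block is flat.

For the converse, let the token from $\rho_i$ move to $\rho_{\pi(i)}$ during the write. During the read, it returns through $\mathsf{bus}_{\pi(i)}$ and $\mathsf{probe}_i$. ∎

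**Theorem 2.** *Fix $\varepsilon>0$. From a Boolean program $P$ with $s$ variables one can compute, in polynomial time, templates that have a deadlock if and only if $P$ accepts. Either of the following can be achieved, with constants depending on $\varepsilon$:*

*(a) $|A|=O(|P|)$ and $|B|\le(\frac12+\varepsilon)s+O(1)$;*

*(b) $|A|=1$ and $|B|\le(\frac12+\varepsilon)s+O(\sqrt{|P|})$.*

*A deadlocked run with $L$ steps yields an accepting execution of $P$ with at most $L$ steps.*

*Proof.* Choose a constant $p$ with $b\ge 1$ and $(p+6)/b\le\frac12+\varepsilon$. Distribute the variables over $R=\lceil s/(bp^2)\rceil$ blocks, with at most $bp^2$ variables per block. A block has $p^3+p$ places and $5p^2$ signals. Hence
$$|C|+|\Sigma|\le Rp^2(p+6)+O(1)\le(\tfrac12+\varepsilon)s+O(1).$$

The script contains the locations of $P$ as nodes and has three parts.

- *Initialization.* Open $\mathsf{fill}$, see every cell, write the all-zero value to every block, and enter the initial location.
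- *Simulation.* Consider an edge of $P$ whose variable lies in block $\beta$. For each block value $w$ on which the edge can be taken, connect its endpoints by a path $\mathrm{Read}(\beta,w)\,\mathrm{Write}(\beta,w')$, where $w'$ is the resulting value.
- *Termination.* From the accepting location, go through all blocks $\beta$, each time choosing one of the paths $\mathrm{Read}(\beta,w)$. Then stop.

Since $p$ is constant, the script has size $O(|P|)$.

If $P$ accepts, use one token per cell and follow an accepting execution. By Lemma 4 all reads can be completed, and all blocks are flat at the end. So the script succeeds.

Conversely, a successful execution has at most as many tokens as there are cells. Once the initialization has seen every cell, all blocks are therefore flat and all other places are empty. From then on, writes and reads alternate on each block. An operation opens no door incident to another block, and a write opens no door incident to a shared place.

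By induction over the operations, Lemma 4 applies to every read. So every read returns the value last written to its block, and the script follows an accepting execution of $P$.

The two constructions of Lemma 3 now give (a) and (b). ∎

### C. The Complexity of Deadlock Detection

For the normal form, a simpler script stores one bit per state.

**Lemma 5.** *From a CNF formula $\varphi$ with $s$ variables one can compute, in polynomial time, templates in normal form with $|B|=s+2$ that have a deadlock if and only if $\varphi$ is satisfiable.*

*Proof.* The places are $\mathsf{init}$, the variables $x_1,\dots,x_s$, and one sink. There are no cells. The signal $\mathsf{fill}$ has doors from $\mathsf{init}$ to all other places, and $\mathsf{drain}_i$ has a door from $x_i$ to the sink. A signal without doors provides edges that have no effect.

The script has one branch for each $t\in\{0,\dots,s\}$, which proceeds as follows.

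1. Open $\mathsf{fill}$.
2. For each clause, take an edge that selects one of its literals. Then scan $x_1,\dots,x_s$, seeing or skipping each place. The scan must see exactly $t$ places. It must see the variable of the selected literal if the literal is positive, and skip it otherwise.
3. Open exactly $t$ of the signals $\mathsf{drain}_i$, and stop.

Each scan, and step 3, needs $O(s^2)$ nodes to keep count.

In a successful execution, let $X$ be the set of variables occupied after step 1. All of them must be drained, so $|X|\le t$. No token moves in step 2, and each scan sees $t$ elements of $X$. Hence each scan sees exactly $X$, and setting exactly the variables of $X$ to true satisfies all selected literals.

Conversely, a satisfying assignment $X$ gives a successful execution with $t=|X|$, in which any true literal can be selected in each clause. In step 1, put one token on each element of $X$ and one in the sink. Lemma 3(a) completes the proof. ∎

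**Theorem 3 (Main Theorem).**

*(a) Deadlock detection for disjunctive systems is PSPACE-complete and solvable in time $O^*(4^{|B|})$. Under SETH, it is not solvable in time $O^*(c^{|B|})$ for any $c<4$. Both lower bounds hold for $|A|=1$.*

*(b) Fix $k\ge0$. For templates with at most $k$ self-guarded states, the problem is NP-complete and solvable in time $O^*(2^{|B|})$. Under SETH, it is not solvable in time $O^*(c^{|B|})$ for any $c<2$. Both lower bounds hold in normal form, with $A$ part of the input.*

*Proof.* Part (b) follows from Theorem 1 and Lemma 5. In part (a), Corollary 1 gives the upper bounds and Theorem 2(b) gives PSPACE-hardness.

Suppose the case $|A|=1$ can be solved in time $O^*(2^{(2-\gamma)|B|})$ for some $0<\gamma<1$. Fix any clause width, and sparsify a given formula with $\eta=\gamma/8$. For each resulting formula, a Boolean program of size $O(s)$ guesses an assignment and checks the clauses. Apply Theorem 2(b) with $\varepsilon=\gamma/8$. Since
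$$(2-\gamma)\left(\tfrac12+\tfrac\gamma8\right)\le1-\tfrac\gamma4,$$
we decide satisfiability in total time $O^*(2^{(1-\gamma/8)s+O(\sqrt s)})$. As $\gamma$ does not depend on the clause width, this contradicts SETH. ∎

**Corollary 2.** *Unless NP = PSPACE, no polynomial-time transformation brings all disjunctive systems into normal form while preserving whether they have a deadlock.*

*Proof.* It would reduce the problem in Theorem 3(a) to the problem in Theorem 3(b). ∎

The next two results explain the base 4 without any hypothesis.

**Theorem 4.** *Deadlock detection is solvable in time $O^*(c^{|B|})$ for some $c<4$ if and only if acceptance of Boolean programs with $s$ variables is decidable in time $O^*(d^s)$ for some $d<2$.*

*Proof.* Given $c<4$, apply Theorem 2(a) with $\varepsilon$ so small that $c^{1/2+\varepsilon}<2$.

For the converse, Lemma 1 lets us assume $|\mathbf c|\le m$. Encode $\mathbf c$ as the word $1^{\mathbf c(q_1)}0\cdots1^{\mathbf c(q_m)}0$, padded with zeros to $2m$ bits. A Boolean program holds this word in its variables. Its location holds the state of $A$, the transition under consideration, and a constant number of indices up to $2m$.

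The program guesses an initial configuration and then simulates steps. It tests enabledness by scanning the word. To move a process, it deletes a 1 and inserts it elsewhere, shifting the bits in between. It accepts once it has checked that no transition is enabled.

This program has polynomial size and $2m$ variables. So we obtain time $O^*((d^2)^m)$, where $d^2<4$. ∎

**Corollary 3.** *For every $1<c<4$, there are arbitrarily large templates with $|A|=1$ that have a deadlock, and whose shortest deadlocked run has at least $c^{|B|}$ steps.*

*Proof.* A program of size $O(s)$ increments an $s$-bit counter and accepts on overflow, after at least $2^s$ steps. Apply Theorem 2(b) with $c^{1/2+\varepsilon}<2$, and let $s$ grow. ∎

By Corollary 1, the statement fails for $c=4$.

## V. Parameterized Repair

We finally turn to **C3**.

**Theorem 5.** *The parameterized repair problem with initial constraints is PSPACE-complete for disjunctive systems. For every fixed $k\ge0$, it is $\Sigma_2^p$-complete for templates with at most $k$ self-guarded states. Both lower bounds hold with $\mathit{ERR}=\emptyset$, and the second holds in normal form.*

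*Proof.* By Lemma 2(a) and (b), a system is unsafe exactly if $\hat M_0$ reaches a state $(a,\mathbf 0,W)$ with $\operatorname{supp}\mathbf e\subseteq W$ for some $(a,\mathbf e)\in\mathit{ERR}$. By Lemma 2(c), safety is therefore in coNP.

For the upper bounds, guess a set of transitions, check totality and $\Psi$, and then check safety and deadlock-freedom. Deleting transitions creates no self-guarded states. Theorem 3 thus gives membership in PSPACE and in $\Sigma_2^p$, respectively.

If $\Psi$ requires all transitions to be kept and $\mathit{ERR}=\emptyset$, a repair exists exactly if the system is deadlock-free. This proves PSPACE-hardness.

For $\Sigma_2^p$-hardness, take a CNF formula $\varphi$ and a subset $Y$ of its variables. It is $\Sigma_2^p$-hard to decide whether some assignment to $Y$ has no extension that satisfies $\varphi$ [16]. Add a clause $y\lor\neg y$ for each $y\in Y$, and apply Lemma 5.

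For $\lambda\in\{y,\neg y\}$, let $\Theta_\lambda$ consist of the transitions of $A$ that enter an edge selecting $\lambda$ in the added clause. There is one for each branch $t$. Let $\Psi$ require that, for each $y$, one of $\Theta_y,\Theta_{\neg y}$ is kept entirely and the other is deleted entirely, and that all other transitions are kept.

The solutions of $\Psi$ correspond to the assignments to $Y$. They are total, because the self-loops remain. By the proof of Lemma 5, a solution has a deadlock exactly if its assignment extends to a model of $\varphi$. ∎

## VI. Related Work

Disjunctive systems and their first cutoffs are due to Emerson and Kahlon [3]. Außerlechner, Jacobs and Khalimov [4] show that $2|B|-1$ processes suffice for global deadlocks. This gives $|A|\binom{3m-2}{m-1}$ configurations, and hence the base $6.75$ quoted above. Jacobs and Sakr [5] refine the cutoff in terms of the states that enable themselves. Both papers treat the processes that end in such states individually, and our marked processes follow this idea.

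Theorem 1 extends the abstraction theorem of [1], from which we take the halving argument in Lemma 2(b). Eichler, Jacobs and Weil-Kennedy [6] generalize that abstraction to other forms of communication. For reachability of constraints built from $\#q\ge a$ and $\#q=0$, they obtain PSPACE bounds, and NP bounds for a subclass without a controller. These constraints cannot express the condition $\#q\le1$ that a self-guard imposes.

NP-completeness of related reachability problems is known for reconfigurable broadcast networks [8], [10] and for shared-memory systems [9]. Our NP bound follows the same pattern. In particular, the idea of keeping a state occupied from its first to its last use also appears in [7], [8].

Delzanno et al. [8] prove PSPACE-hardness for broadcast networks when the target prescribes exact cardinalities. Esparza, Raskin and Weil-Kennedy [7] prove it for reachability in immediate observation nets, which correspond to disjunctive systems. We use two ideas from these proofs: a final condition can bound the population, and single processes can exchange values by mutual observation. Both reductions spend several states per stored bit, whereas Theorem 3(a) needs almost two bits per state.

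Chini, Meyer and Saivasan [11] give fine-grained upper and lower bounds for safety in shared-memory systems with a leader. Encoding groups of variables to approach an optimal base is standard in lower bounds under SETH [14].

## VII. Conclusion and Future Work

Self-guards govern the complexity of deadlock detection in disjunctive systems. With a bounded number of self-guarded states, the problem is NP-complete and its optimal base under SETH is 2. In general, it is PSPACE-complete and this base is 4. The same distinction separates $\Sigma_2^p$ from PSPACE for repair with initial constraints.

Two questions remain open. Theorem 1 gives time $O^*(2^{m+o(m)})$ whenever $k=o(m)$, but we do not know the optimal base as a function of the ratio $k/m$. Also, our lower bounds for repair use initial constraints to protect transitions, and we have not settled the case where totality is the only constraint.

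## References

[1] S. Jacobs, M. Sakr, M. Völp. Automatic repair and deadlock detection for parameterized systems. FMCAD 2022. arXiv:2111.03322.

[2] T. Baumeister, S. Jacobs, M. Sakr, M. Völp. Automatic WSTS-based repair and deadlock detection of parameterized systems. Formal Methods in System Design, 2025.

[3] E. A. Emerson, V. Kahlon. Reducing model checking of the many to the few. CADE 2000.

[4] S. Außerlechner, S. Jacobs, A. Khalimov. Tight cutoffs for guarded protocols with fairness. VMCAI 2016. arXiv:1505.03273.

[5] S. Jacobs, M. Sakr. Analyzing guarded protocols: better cutoffs, more systems, more expressivity. VMCAI 2018. arXiv:1707.01369.

[6] P. Eichler, S. Jacobs, C. Weil-Kennedy. Parameterized verification of systems with precise (0,1)-counter abstraction. VMCAI 2025. arXiv:2408.05954.

[7] J. Esparza, M. Raskin, C. Weil-Kennedy. Parameterized analysis of immediate observation Petri nets. Petri Nets 2019. arXiv:1902.03025.

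[8] G. Delzanno, A. Sangnier, R. Traverso, G. Zavattaro. The cost of parameterized reachability in mobile ad hoc networks. arXiv:1202.5850, 2012.

[9] N. Waldburger. Checking presence reachability properties on parameterized shared-memory systems. MFCS 2023. arXiv:2306.17476.

[10] A. R. Balasubramanian, C. Weil-Kennedy. Reconfigurable broadcast networks and asynchronous shared-memory systems are equivalent. GandALF 2021. arXiv:2109.08315.

[11] P. Chini, R. Meyer, P. Saivasan. Fine-grained complexity of safety verification. TACAS 2018. arXiv:1802.05559.

[12] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci. 62(2), 2001.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4), 2001.

[14] D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA 2011.

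[15] L. R. Ford, D. R. Fulkerson. Flows in Networks. Princeton University Press, 1962.

[16] L. J. Stockmeyer. The polynomial-time hierarchy. Theor. Comput. Sci. 3(1), 1976.

## Appendix: Proof of Lemma 3(b)

We let six $B$-processes interpret the script. First prepend an edge $\mathsf{see}(\mathsf{init})$, so that the script cannot finish without a token. Let $r=\lceil\sqrt T\rceil$ for the resulting size $T$, and give all nodes, edges and places distinct names in $[r]^2$.

**States.** Template $B$ has a new initial state $\iota$. Template $A$ has one state $a$, with a self-loop guarded by $\{\iota\}$. Thus the guard $\{a\}$ is always satisfied for a $B$-process.

The other states of $B$ form seven groups, with no transitions from one group to another:

- the places;
- five *registers* $Z\in\{V_1,V_2,E_1,E_2,Y\}$, each with states $(Z,y)$ for $y\in[r]$ and a final state $(Z,\bot)$;
- the *master*, with one state per signal, a final state $\mathsf{fin}$, and states $(\ell,z)$. Here $z\in[r]$, and $\ell$ ranges over the constantly many lines of the loop below.

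In total there are $|C|+|\Sigma|+O(r)$ states.

From $\iota$, transitions guarded by $\{a\}$ lead to the place $\mathsf{init}$, to the first state of the master, and to one initial value of each register. The initial values of $V_1,V_2$ name the start node. Each door $q\to q'$ of a signal $\sigma$ becomes $(q,\{\sigma\},q')$.

**Primitives.** The master has three operations.

- To *guess* $z$, it takes one of $r$ transitions guarded by $\{a\}$.
- To *read* $Z$, it takes a transition guarded by $\{(Z,y)\}$ for some $y\in[r]$. The existence and the target of this transition may depend arbitrarily on $\ell$, $z$ and $y$.
- To *store* $z$ in $Z$, it waits in a state $(\ell,z)$ that it can leave only under the guard $\{(Z,z)\}$. Every $(Z,y)$ with $y\in[r]$ has a transition to $(Z,z)$ guarded by $\{(\ell,z)\}$.

If there is one master and at most one process per register, these operations have their usual meaning. Indeed, a register changes its value only during a store, and the store ends only when the register has the new value. An operation on a register that has no process yet must wait.

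**The Loop.** Registers $V_1,V_2$ hold the current node, and $E_1,E_2$ hold an edge. By reading $E_1$ into $z$ and then reading $E_2$, the master can load any $[r]$-valued attribute of that edge, or branch on its instruction. It blocks if the pair names no edge. It repeats the following steps.

1. Guess and store values for $E_1$ and $E_2$.
2. For $j=1,2$, load coordinate $j$ of the source of the edge, and block unless it equals $V_j$.
3. If the instruction is $\mathsf{open}(\sigma)$, enter the state $\sigma$, and leave it for step 5 under the guard $\{a\}$.
4. If the instruction is $\mathsf{see}(q)$, where $q$ has the name $(y_1,y_2)$, store $y_2$ in $Y$ and load $y_1$. From the resulting state, for each place with a name $(y_1,y)$, there is a transition guarded by that place which sets $z=y$. Take one of these, and block unless $z$ equals $Y$.
5. Store the target of the edge in $V_1,V_2$. If it is the stop node, go to $\mathsf{fin}$.

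Every state $(Z,y)$ with $y\in[r]$ has a transition to $(Z,\bot)$ guarded by $\{\mathsf{fin}\}$. The cells, the states $(Z,\bot)$ and $\mathsf{fin}$ each get a self-loop guarded by that same state. All other states of $B$ get a self-loop guarded by $\{a\}$.

**Correctness.** Given a successful execution with $n$ tokens, take $n+6$ processes. Send $n$ of them to $\mathsf{init}$ and one to each other group. Let the master follow the execution, and then move the registers to their final states. The resulting configuration is deadlocked.

Conversely, consider a deadlocked run. At its end, every $B$-process is alone in a cell or a final state. Processes never change groups, so throughout the run there is at most one master and at most one process per register.

There is at least one $B$-process, and no cell or final state can be reached without a master. Hence a master exists, and it ends in $\mathsf{fin}$. Its rounds follow a path of the script from the start node to the stop node.

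Regard the processes that end in places as tokens, and treat each of them as being in $\mathsf{init}$ until it leaves that place. Tokens pass through doors only while the master executes the corresponding $\mathsf{open}$ instruction, and each $\mathsf{see}$ instruction has a token as its witness. We obtain a successful execution. Each of its edges takes at least one step of the run. ∎
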